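\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\rk}{{\rm rk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\kr}{\boxtimes}
\newcommand{\sse}{\subseteq}
\newcommand{\lu}{{\langle}}
\newcommand{\pu}{{\rangle}}
\newcommand{\eoproof}{\hfill $\square$ \vspace{1.5ex}}

\begin{document}

\title{Types of terms in matrix multiplication algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix multiplication algorithm consists of terms $a\ot b\ot c$, and the
type of a term is the triple of ranks of the matrices $a$, $b$, $c$. We ask
how short an algorithm can be if all these ranks are at most~$s$. For
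$n\times n$ matrices over any field and $s=\lfloor n^\sigma\rfloor$,
$0\leq\sigma\leq3/4$, the answer is $n^{3-\sigma+o(1)}$. Thus the exponent
$9/4$ is attained with matrices of rank at most $n^{3/4}$, and $3/4$ cannot
be lowered. A similar result holds for rectangular matrices. These upper
bounds are deduced from Zhou's theorem on the tensors of complete graphs.
For $s=o(n^{3-\log_27})$ we show that the least length is $(1+o(1))n^3/s$.
Finally, although an algorithm whose first factors all have rank one has
length at least $n^3$, there are algorithms of length $O(n^{2.981})$ in
which every term has some factor of rank one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This work deals with the ranks of the matrices from which a fast matrix
multiplication algorithm is built.

Burichenko \cite{Bur} determined the automorphism groups of the algorithms
of Laderman and Hopcroft. To show that these algorithms have no further
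automorphisms, he attached to each term an invariant, called its {\em type},
and examined the terms of the smallest type $(1,1,1)$. This succeeds because
such terms are plentiful in both algorithms. In fact, no matrix of rank
greater than~2 occurs in either of them. We study how far this feature of
small algorithms can persist in large and fast ones.

\subsection{Algorithms and types}
\label{subs:def}

Throughout, $K$ is an arbitrary field, $M_{mn}$ is the space of $m\times n$
matrices over $K$, the $e_{ij}$ are matrix units, and $E$ is an identity
matrix. Put
$$ \lu m,n,p\pu=\sum_{i,j,k}e_{ij}\ot e_{jk}\ot e_{ki}
\ \in M_{mn}\ot M_{np}\ot M_{pm}\,. $$
An {\em algorithm of length $r$} for this tensor is a decomposition
$$ \lu m,n,p\pu=\sum_{l=1}^r a_l\ot b_l\ot c_l\,. $$
Zero terms are always discarded, and equal terms may be collected. Following
\cite{Bur}, we call $(\rk(a),\rk(b),\rk(c))$ the {\em type} of the term
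$a\ot b\ot c$. The isotropy group of $\lu m,n,p\pu$ preserves types, up to
the order of their entries.

By $r_s(m,n,p)$ we denote the least length of an algorithm in which all the
matrices $a_l$, $b_l$, $c_l$ have rank at most~$s$. The least length without
this restriction is $r(m,n,p)$. We abbreviate $r_s(n,n,n)$ to $r_s(n)$.

{\bf Example.} All terms of the usual algorithm have type $(1,1,1)$. For the
algorithms written out in \cite{Bur}, the numbers of terms of each type are
as follows.
\begin{center}
\small
\begin{tabular}{|l|c||c|c|c|c|c|}
\hline
 & tensor & $(1,1,1)$ & $(2,1,1)$ & $(1,2,1)$ & $(1,1,2)$ & $(2,2,2)$ \\
\hline\hline
Strassen & $\lu2,2,2\pu$ & 6 & 0 & 0 & 0 & 1 \\ \hline
Hopcroft & $\lu3,2,3\pu$ & 6 & 0 & 0 & 6 & 3 \\ \hline
Laderman & $\lu3,3,3\pu$ & 13 & 2 & 2 & 2 & 4 \\ \hline
\end{tabular}
\end{center}

\subsection{The question and the results}
\label{subs:results}

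Our question is: {\em how short can an algorithm be, if the types of its
terms are bounded?} A simple and known argument, recalled in
Section~\ref{sec:prel}, gives
\begin{equation} \label{f:lower}
r_s(m,n,p)\geq mnp/s.
\end{equation}
We show that this estimate has the right exponent all the way down to the
length of the fastest known algorithms.

Let $\Omega(\alpha,\beta,\gamma)$ be the symmetric function of three
positive numbers given, for $\alpha\geq\beta\geq\gamma$, by
$$ \Omega(\alpha,\beta,\gamma)=\begin{cases}
\alpha+\beta, & \text{if $\gamma(\alpha+\beta)\leq\alpha\beta$,} \\[1ex]
\dfrac{(\alpha\beta+\beta\gamma+\gamma\alpha)^2}{4\alpha\beta\gamma}\,, &
\text{otherwise.} \end{cases} $$
This is the best known upper bound for the exponent of multiplication of an
$N^\alpha\times N^\beta$ matrix by an $N^\beta\times N^\gamma$ matrix, with
no restriction on types \cite{OAI,Uzn,ABZ}. In particular,
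$\Omega(1,1,1)=9/4$.

\begin{theorem} \label{th:main}
Fix $\alpha,\beta,\gamma>0$ and $\sigma\geq0$. Put
$\Omega=\Omega(\alpha,\beta,\gamma)$ and
$\sigma_0=\alpha+\beta+\gamma-\Omega$. Let
$$ m=\lfloor N^\alpha\rfloor,\quad n=\lfloor N^\beta\rfloor,\quad
p=\lfloor N^\gamma\rfloor,\quad s=\lfloor N^\sigma\rfloor, $$
where $N\to\infty$.

1) If $\sigma\leq\sigma_0$, then
$r_s(m,n,p)=N^{\alpha+\beta+\gamma-\sigma+o(1)}$.

2) If $\sigma\geq\sigma_0$, then $r_s(m,n,p)\leq N^{\Omega+o(1)}$.

In particular, for square matrices
$$ r_{\lfloor n^\sigma\rfloor}(n)=n^{3-\sigma+o(1)}
\qquad\text{for } 0\leq\sigma\leq3/4. $$
\end{theorem}

So the algorithms built from matrices of rank at most $n^{3/4}$ have
exponent exactly $9/4$, and no smaller power of $n$ allows this exponent.

For $\sigma>\sigma_0$ the question reduces to the unrestricted one. OpenAI
has announced that $\Omega$ is also a lower bound for the unrestricted
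exponent, over every field (we take this statement from
\cite[Section~2.2]{WCLG}). We use it only as the hypothesis of the following
corollary, which then gives the exponent for every~$\sigma$.

\begin{cor} \label{cor:all}
In the notation of Theorem~\ref{th:main}, suppose that
$r(m,n,p)\geq N^{\Omega-o(1)}$. Then for every $\sigma\geq0$
$$ r_s(m,n,p)=N^{o(1)}\cdot\max\{\,mnp/s,\ r(m,n,p)\,\}. $$
\end{cor}

In a smaller range we also find the leading coefficient.

\begin{theorem} \label{th:const}
For every $\eps>0$ there is a constant $C$ such that
$$ n^3/s\ \leq\ r_s(n)\ \leq\ (1+\eps)\,n^3/s+Cn^{\log_27} $$
for all positive integers $n$ and $s$. Hence $r_s(n)=(1+o(1))n^3/s$ if
$n\to\infty$ and $s=o(n^{3-\log_27})$.
\end{theorem}

This may be compared with Pan's trilinear aggregation \cite{Pan}, where the
leading terms $n^3/2$ and $n^3/3$ come from multiplying sums of two,
respectively three, matrix entries.

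Estimate (\ref{f:lower}) needs only that the $a_l$ have rank at most $s$, or
only the $b_l$, or only the~$c_l$. One might expect it to hold, at least up
to a constant, whenever each term has {\em some} factor of rank at most~$s$.
This is false already for $s=1$. Below, $\ast$ stands for an arbitrary rank.

\begin{theorem} \label{th:mixed}
There are algorithms for $\lu n,n,n\pu$ of length $O(n^{2.981})$ in which
every term has type $(1,\ast,\ast)$ or type $(\ast,1,1)$.
\end{theorem}

An algorithm that uses only one of these two kinds of terms has length at
least~$n^3$. Note that 19 of the 23 terms of the Laderman algorithm are of
these kinds. The number $2.981$ is not claimed to be optimal, and we do not
know the best exponent for this class.

\subsection{Remarks on earlier work}
\label{subs:rem}

{\bf Remark 1.} The exponent $9/4$ was obtained by OpenAI \cite{OAI}. The
rectangular bounds are due to Uzna\'nski \cite{Uzn}; for the formula above,
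over every field, see Amanov, van den Berg and Zuiddam
\cite[Theorem~1.2]{ABZ}. These statements do not restrict types, but cutting
matrices into blocks turns them into estimates for our problem. For
$s=n^\sigma$, blocks $\lu s,s,s\pu$ give the exponent $3-3\sigma/4$, which
reaches $9/4$ only at $s=n$. Blocks $\lu s,n,n\pu$ give $3-\sigma$ for
$\sigma\leq1/2$, but leave the ranks of the $b_l$ unrestricted.

{\bf Remark 2.} The entries of a type are the ``local ranks'' of Christandl
and Zuiddam \cite{CZ} and the ``inner ranks'' of Friedman \cite{Fr}. The
lower bound for their sum (Proposition~\ref{pr:lower}) is an instance of
arguments from these works, and is not claimed as new. In \cite{CZ}
algorithms with small local ranks are used to decompose the tensors of larger
graphs. We go in the opposite direction, starting from Zhou's
theorem \cite{Zhou} on complete graphs, which extends the method of
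\cite{OAI}. It is the only result that the proofs of our three theorems take
from the literature, and it is needed only for Theorem~\ref{th:main}. Other
borrowed ideas are credited where they are used.

{\bf Remark 3.} One can impose different bounds $s_1$, $s_2$, $s_3$ on the
three factors. By Proposition~\ref{pr:lower} the least length then lies
between $mnp/s$ and $r_s(m,n,p)$, where $s=\min s_i$. So
Theorems~\ref{th:main} and~\ref{th:const} cover this case too: in their
ranges, bounding all three factors costs asymptotically no more than
bounding one.

{\bf Structure of the work.} Section~\ref{sec:prel} contains the lower bound
and the rules for composing algorithms. Theorem~\ref{th:main} and its
corollary are proved in Section~\ref{sec:graph}.
Sections~\ref{sec:const} and~\ref{sec:mixed} contain the proofs of
Theorems~\ref{th:const} and~\ref{th:mixed}, respectively. The last three
sections are independent of each other.

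\section{Preliminary estimates}
\label{sec:prel}

\begin{prop} \label{pr:lower}
Every algorithm for $\lu m,n,p\pu$ satisfies $\sum_l\rk(a_l)\geq mnp$. The
same is true for the $b_l$ and for the~$c_l$.
\end{prop}
{\em Proof.} Define a linear map $\Phi$ from $M_{mn}\ot M_{np}\ot M_{pm}$ to
the square matrices of order $mnp$ as follows: the entry of
$\Phi(a\ot b\ot c)$ in row $(i,j',k)$ and column $(i',j,k')$ is
$a_{ij}b_{j'k}c_{k'i'}$. Up to the order of rows and columns, this is the
Kronecker product of $a$ and the matrix $(b_{j'k}c_{k'i'})$, whose rows are
indexed by $(j',k)$ and columns by $(k',i')$. The latter matrix has rank at
most one, so $\rk(\Phi(a\ot b\ot c))\leq\rk(a)$. On the other hand,
$\Phi(\lu m,n,p\pu)$ has entries $\delta_{ii'}\delta_{jj'}\delta_{kk'}$, and
is therefore the identity matrix. The first inequality follows by
subadditivity of rank. The other two are obtained by permuting the factors
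cyclically.
\eoproof

This proves (\ref{f:lower}). For the Strassen algorithm the three sums are
$8,8,8$, and for the Hopcroft algorithm they are $18,18,24$. So equality can
hold for algorithms shorter than the usual one.

We write $\kr$ for the Kronecker product of matrices, and extend it
bilinearly to tensors by
$$ (a\ot b\ot c)\kr(a'\ot b'\ot c')=(a\kr a')\ot(b\kr b')\ot(c\kr c'). $$
Under this operation types are multiplied entry by entry, and
$$ \lu m,n,p\pu\kr\lu m',n',p'\pu=\lu mm',nn',pp'\pu. $$

\begin{lemma} \label{l:blocks}
For all positive integer values of the parameters,

1) $r_{ss'}(mm',nn',pp')\leq r_s(m,n,p)\,r_{s'}(m',n',p')$;

2) $r_s(m,n,p)\leq\lceil m/m'\rceil\lceil n/n'\rceil\lceil p/p'\rceil\,
r_s(m',n',p')$.
\end{lemma}
{\em Proof.} For 1), take the Kronecker product of two algorithms. For 2),
multiply an algorithm for $\lu m',n',p'\pu$ by the usual algorithm for
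$\lu\lceil m/m'\rceil,\lceil n/n'\rceil,\lceil p/p'\rceil\pu$, and delete the
superfluous rows and columns from all matrices. Deletion does not increase
ranks.
\eoproof

\section{Algorithms obtained from complete graphs}
\label{sec:graph}

In this section we prove Theorem~\ref{th:main}. We first state Zhou's
theorem, then turn a decomposition of the tensor of a complete graph into an
algorithm with small types, and finally choose the parameters.

\subsection{The tensor of a complete graph}
\label{subs:zhou}

The tensor $G_k(q)$ has one factor for each vertex of the complete graph on
$k$ vertices. A basis vector of the factor at a vertex is a labelling of the
$k-1$ edges at this vertex by elements of $\{1,\ldots,q\}$. Thus a coordinate
of $G_k(q)$ is specified by labelling every edge at each of its two ends.
The coordinate is $1$ if the two labels of every edge agree, and $0$
otherwise. As usual, $\rk(G_k(q))$ is the least number of decomposable
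tensors with sum $G_k(q)$.

\begin{theorem}[Zhou] \label{th:zhou}
Over every field, and for every fixed $k\geq1$,
$$ \rk(G_{2k}(q))\leq q^{k^2+o(1)}\qquad\text{as } q\to\infty. $$
\end{theorem}

See \cite[Theorem~4.10 and Corollary~4.11]{Zhou}. The result there is that
$G_{2k}(2)$ has asymptotic rank $2^{k^2}$. The form above follows because
$G_{2k}(2^j)$ is the $j$-th Kronecker power of $G_{2k}(2)$, and
$\rk(G_{2k}(q))$ is nondecreasing in~$q$.

\subsection{The construction}
\label{subs:constr}

If the vertices are merged into three blocks and the edges inside the blocks
are discarded, one obtains a matrix multiplication tensor (cf.~\cite{WCLG}).
We shall use some of these inner edges to lower the ranks. The tool is the
identity
$$ \sum_h\delta(h,i)\,\delta(h,w)=\delta(w,i) $$
for the Kronecker symbol, familiar as the algebra behind quantum
teleportation.

\begin{prop} \label{pr:constr}
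Let $x$, $y$, $z$, $q$ be positive integers, and put $\rho=xy+yz+zx$. Then
$$ r_{q^\rho}\bigl(q^{\rho+x^2},\,q^{\rho+y^2},\,q^{\rho+z^2}\bigr)
\leq\rk\bigl(G_{2(x+y+z)}(q)\bigr). $$
\end{prop}
{\em Proof.} Let $r$ be the rank on the right. Divide the vertices into six
groups $X,X',Y,Y',Z,Z'$ of sizes $x,x,y,y,z,z$. For distinct groups $P$ and
$Q$, number the labellings of the edges between $P$ and $Q$ by
$1,\ldots,q^{|P||Q|}$. Let the variable $i_{PQ}$ be the number of the
labelling at the ends lying in $P$. So $i_{PQ}$ and $i_{QP}$ are independent
variables with the same range.

Write a decomposition of length $r$ in coordinates. Give the label 1 to both
ends of each edge lying inside a group, and in each term multiply together
the factors belonging to the same group. We obtain an identity
\begin{equation} \label{f:six}
\sum_{l=1}^r\ \prod_P f_{l,P}\ =\ \prod_{\{P,Q\}}\delta(i_{PQ},i_{QP}),
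\end{equation}
where $f_{l,P}$ is a function of the five variables $i_{PQ}$, $Q\ne P$, and
the product on the right has 15 factors.

Combine the groups into three blocks
$$ A=\{X,Y'\},\qquad B=\{Y,Z'\},\qquad C=\{Z,X'\}. $$
Consider the block $A$ first. Put
$$ u=(i_{XZ},i_{XX'}),\quad u'=(i_{Y'Z},i_{Y'X'}),\quad
v=i_{XZ'},\quad v'=(i_{Y'Y},i_{Y'Z'}). $$
The two functions belonging to $A$ are then
$$ f_{l,X}(u,v,i_{XY},i_{XY'})\qquad\text{and}\qquad
f_{l,Y'}(u',v',i_{Y'X}). $$
The variables $i_{XY}$, $i_{XY'}$, $i_{Y'X}$ all have the range
$\{1,\ldots,q^{xy}\}$. In (\ref{f:six}) substitute
$$ i_{XY}=i_{XY'}=h,\qquad i_{Y'X}=w, $$
and sum over~$h$.

On the left, the product $f_{l,X}f_{l,Y'}$ is replaced by
\begin{equation} \label{f:a}
a_l=\Bigl(\sum_h f_{l,X}(u,v,h,h)\Bigr)\cdot f_{l,Y'}(u',v',w),
\end{equation}
and the other four functions do not change. On the right, only the product
$\delta(i_{XY},i_{YX})\,\delta(i_{XY'},i_{Y'X})$ is affected, and it becomes
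$$ \sum_h\delta(h,i_{YX})\,\delta(h,w)=\delta(w,i_{YX}). $$
Now rename $w$ as $i_{XY}$. The net effect on the right-hand side of
(\ref{f:six}) is that the factor of the pair $\{X,Y'\}$ has disappeared.

The function $a_l$ depends on the eight variables $i_{PQ}$ with $P\in A$,
$Q\notin A$. Regard it as a matrix whose row index $(u,u')$ consists of the
variables with $Q\in C$, and whose column index $(v,v',w)$ consists of those
with $Q\in B$. By (\ref{f:a}) it is a Kronecker product of two matrices. The
first has rows $u$ and columns $v$, so it has $q^{xz}$ columns. The second
has rows $u'$ and columns $(v',w)$, so it has $q^{yz+yx}$ rows. Hence
$$ \rk(a_l)\leq q^{xz}\cdot q^{yz+yx}=q^\rho. $$

The cyclic substitution $X\to Y\to Z\to X$, $X'\to Y'\to Z'\to X'$ takes $A$
to $B$ and $B$ to $C$, and does not change~$\rho$. Perform the corresponding
operations on the blocks $B$ and $C$. Each of them involves only variables
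$i_{PQ}$ with $P$ in its own block, so it leaves the functions of the other
blocks unchanged. We obtain matrices $b_l$ and $c_l$ of rank at
most~$q^\rho$, and the factors of the pairs $\{Y,Z'\}$ and $\{Z,X'\}$
disappear from the right-hand side.

Write $i_{AB}$ for the tuple of the four variables $i_{PQ}$ with $P\in A$,
$Q\in B$, and similarly for the other ordered pairs of blocks. List the
variables of $i_{AB}$ and $i_{BA}$ in corresponding order, and so on. The
identity has become
$$ \sum_{l=1}^r a_l(i_{AC},i_{AB})\,b_l(i_{BA},i_{BC})\,c_l(i_{CB},i_{CA})
=\delta(i_{AB},i_{BA})\,\delta(i_{BC},i_{CB})\,\delta(i_{CA},i_{AC}). $$
This means that $\sum_l a_l\ot b_l\ot c_l=\lu m,n,p\pu$, where $m$, $n$, $p$
are the numbers of values of $i_{AC}$, $i_{AB}$, $i_{BC}$. Finally,
$m=q^{(x+y)(z+x)}=q^{\rho+x^2}$, and likewise $n=q^{\rho+y^2}$ and
$p=q^{\rho+z^2}$.
\eoproof

{\bf Example.} Let $x=y=z=1$. The graph on six vertices gives an algorithm
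of length $q^{9+o(1)}$ for matrices of order $n=q^4$. Had we discarded the
three inner edges, each $a_l$ would be a Kronecker product of two
$q^2\times q^2$ matrices, and could be invertible. In (\ref{f:a}) one column
index has passed from one Kronecker factor to the other. The factors now have
sizes $q^2\times q$ and $q^2\times q^3$, whence $\rk(a_l)\leq q^3=n^{3/4}$.

\subsection{Proof of Theorem~\ref{th:main}}
\label{subs:proof_main}

\begin{lemma} \label{l:xyz}
Let $\alpha$, $\beta$, $\gamma$, $\sigma_0$ be as in Theorem~\ref{th:main}.
Then $\sigma_0>0$, and for $0<\sigma\leq\sigma_0$ there are real numbers
$x,y,z\geq0$ such that
$$ xy+yz+zx=\sigma,\qquad \sigma+x^2\leq\alpha,\quad
\sigma+y^2\leq\beta,\quad \sigma+z^2\leq\gamma. $$
\end{lemma}
{\em Proof.} By symmetry we may assume that $\alpha\geq\beta\geq\gamma$. It
is enough to treat $\sigma=\sigma_0$, since afterwards $x$, $y$, $z$ can be
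multiplied by $\sqrt{\sigma/\sigma_0}$.

If $\gamma(\alpha+\beta)\leq\alpha\beta$, then $\sigma_0=\gamma$. Take
$x=\sqrt{\gamma\alpha/\beta}$, $y=\sqrt{\gamma\beta/\alpha}$, $z=0$. Then
$xy=\gamma$, and
$$ \gamma+x^2=\gamma(\alpha+\beta)/\beta\leq\alpha,\qquad
\gamma+y^2=\gamma(\alpha+\beta)/\alpha\leq\beta. $$

Otherwise $1/\alpha$, $1/\beta$, $1/\gamma$ satisfy the strict triangle
inequalities. Put $\kappa=\sqrt{\alpha\beta\gamma}$. The system
$$ y+z=\kappa/\alpha,\qquad z+x=\kappa/\beta,\qquad x+y=\kappa/\gamma $$
has a positive solution, and
$$ (x+y+z)^2=\frac{\kappa^2}4\Bigl(\frac1\alpha+\frac1\beta
+\frac1\gamma\Bigr)^2=\Omega. $$
Let $\rho=xy+yz+zx>0$. Then $\rho+x^2=(x+y)(z+x)=\alpha$, and similarly
$\rho+y^2=\beta$ and $\rho+z^2=\gamma$. Adding these equalities gives
$\alpha+\beta+\gamma=\rho+(x+y+z)^2$, so $\rho=\sigma_0$.
\eoproof

We now prove statement 1) of the theorem. The lower bound is
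(\ref{f:lower}). For $\sigma=0$ the usual algorithm gives the upper bound,
so let $0<\sigma\leq\sigma_0$, and take $x$, $y$, $z$ from
Lemma~\ref{l:xyz}. For a positive integer $j$ put
$$ x_j=\lfloor jx\rfloor+1,\qquad y_j=\lfloor jy\rfloor+1,\qquad
z_j=\lfloor jz\rfloor+1, $$
$$ \rho_j=x_jy_j+y_jz_j+z_jx_j\,,\qquad \lambda_j=\sigma/\rho_j\,. $$
As $j\to\infty$, we have $j^2\lambda_j\to1$, and therefore
$\sqrt{\lambda_j}\,(x_j,y_j,z_j)\to(x,y,z)$.

Fix $j$ and take $q=\lfloor N^{\lambda_j}\rfloor$. The integer $q^{\rho_j}$
does not exceed $N^\sigma$, so it does not exceed~$s$. By
Proposition~\ref{pr:constr} and Theorem~\ref{th:zhou},
$$ r_s(m',n',p')\leq N^{\lambda_j(x_j+y_j+z_j)^2+o(1)}, $$
where $m'=q^{\rho_j+x_j^2}=N^{\sigma+\lambda_jx_j^2+o(1)}$, and $n'$, $p'$
are defined similarly. Write $\xi_+=\max(\xi,0)$. Statement 2) of
Lemma~\ref{l:blocks} gives
\begin{align*}
\limsup_{N\to\infty}\,\log_N r_s(m,n,p)\leq{}&
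\lambda_j(x_j+y_j+z_j)^2+(\alpha-\sigma-\lambda_jx_j^2)_+ \\
&+(\beta-\sigma-\lambda_jy_j^2)_+ +(\gamma-\sigma-\lambda_jz_j^2)_+\,.
\end{align*}
Let $j\to\infty$. By the inequalities of Lemma~\ref{l:xyz}, the right-hand
side tends to
$$ (x+y+z)^2+\alpha+\beta+\gamma-3\sigma-x^2-y^2-z^2
=\alpha+\beta+\gamma-\sigma. $$
This proves 1). Statement 2) follows from the case $\sigma=\sigma_0$,
because $r_s$ is nonincreasing in~$s$. For square matrices
$\sigma_0=3-9/4=3/4$.
\eoproof

{\em Proof of Corollary~\ref{cor:all}.} The number $r_s(m,n,p)$ is at least
$mnp/s$ and at least $r(m,n,p)$. By the theorem it is at most
$N^{o(1)}\max\{mnp/s,\,N^\Omega\}$, and $N^\Omega\leq N^{o(1)}r(m,n,p)$ by
hypothesis.
\eoproof

\section{The leading coefficient}
\label{sec:const}

To prove Theorem~\ref{th:const} we apply recursively algorithms for which
Proposition~\ref{pr:lower} is an equality, and stop each branch of the
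recursion when its ranks reach the allowed value.

The algorithms we need are those of Grochow and Moore
\cite[Theorem~2.1]{GM}, which generalize the Strassen algorithm \cite{Str}.
We give their argument in a basis that requires no divisions.

\begin{lemma} \label{l:GM}
For $d\geq2$ the tensor $\lu d,d,d\pu$ is the sum of $E\ot E\ot E$ and
$d^3-d$ terms of type $(1,1,1)$.
\end{lemma}
{\em Proof.} Let $u_1,\ldots,u_d$ be the unit columns and $v_1,\ldots,v_d$
the unit rows. Put $u_0=-(u_1+\ldots+u_d)$ and $v_0=0$. Consider
$$ \sum_{i,j,k=0}^d u_i(v_j-v_i)\ot u_j(v_k-v_j)\ot u_k(v_i-v_k). $$
Only the $d^3-d$ triples of distinct indices contribute, and each gives a
term of type $(1,1,1)$. Opening the brackets produces eight sums. The choice
$v_j,v_k,v_i$ gives $\lu d,d,d\pu$, and the choice $-v_i,-v_j,-v_k$ gives
$-E\ot E\ot E$. In each of the other six sums some index occurs only as a
subscript of $u$. These sums vanish, as $u_0+\ldots+u_d=0$.
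\eoproof

\begin{lemma} \label{l:stop}
For $d\geq2$ and all integers $j,k\geq0$,
$$ r_{d^j}(d^k)\leq d^{3k-j}+(d^3-d+1)^k. $$
\end{lemma}
{\em Proof.} If $j=0$ or $k=0$, use the usual algorithm. Otherwise write
$$ \lu d^k,d^k,d^k\pu=\lu d,d,d\pu\kr\lu d^{k-1},d^{k-1},d^{k-1}\pu $$
and decompose the first factor by Lemma~\ref{l:GM}. Multiply each term of
type $(1,1,1)$ by an algorithm with ranks at most $d^j$, and multiply
$E\ot E\ot E$ by an algorithm with ranks at most $d^{j-1}$. Thus
$$ r_{d^j}(d^k)\leq(d^3-d)\,r_{d^j}(d^{k-1})+r_{d^{j-1}}(d^{k-1}). $$
Since $(d^3-d)d^{3k-3-j}+d^{3k-2-j}=d^{3k-j}$, the lemma follows by
induction on~$k$.
\eoproof

{\em Proof of Theorem~\ref{th:const}.} The lower bound is (\ref{f:lower}).
Fix an integer $D\geq3$ and put $\eta=1/D$. For each $d=1,\ldots,D$ choose
$n_d$ with
$$ r_d(n_d)\leq(1+\eta)\,n_d^3/d. $$
One can take $n_1=1$, and for $d\geq2$ a large power of $d$ will do, by
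Lemma~\ref{l:stop} with $j=1$. Let $M$ be the largest of the~$n_d$.

For any $s$ there is a number $s'=2^jd$, with $j\geq0$ and $1\leq d\leq D$,
such that $(1-2\eta)s\leq s'\leq s$. Indeed, if $s\leq D$, take $s'=s$.
Otherwise choose $j$ with $D/2<s/2^j\leq D$ and put
$d=\lfloor s/2^j\rfloor$. Then $s-s'<2^j<2\eta s$.

The values $n<M/\eta$ are covered by taking $C$ large, since
$r_s(n)\leq n^3$. For $n\geq M/\eta$ choose $k\geq0$ such that the number
$n'=2^kn_d$ satisfies $\eta n/2<n'\leq\eta n$. Then
$\lceil n/n'\rceil\leq(1+\eta)n/n'$ and $7^k\leq n^{\log_27}$. By
Lemma~\ref{l:blocks}, and Lemma~\ref{l:stop} applied to powers of~2,
\begin{align*}
r_s(n)&\leq\lceil n/n'\rceil^3\,r_d(n_d)\,r_{2^j}(2^k)
\leq(1+\eta)^4\Bigl(\frac n{n'}\Bigr)^3\,\frac{n_d^3}d
\Bigl(\frac{8^k}{2^j}+7^k\Bigr) \\
&\leq\frac{(1+\eta)^4}{1-2\eta}\cdot\frac{n^3}s
+(1+\eta)^4\Bigl(\frac{2M}\eta\Bigr)^3n^{\log_27}.
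\end{align*}
It remains to take $D$ so large that $(1+\eta)^4/(1-2\eta)\leq1+\eps$.
\eoproof

\section{Algorithms of mixed type}
\label{sec:mixed}

In this section we prove Theorem~\ref{th:mixed}. By
Proposition~\ref{pr:lower}, the tensor $\lu q,q,2\pu$ requires $2q^2$ terms
if only type $(1,\ast,\ast)$ is allowed. We first show that $q$ terms of type
$(q,1,1)$ save about a quarter of them. Then we convert this constant saving
into a saving in the exponent.

\subsection{An identity for $\lu q,q,2\pu$}
\label{subs:ident}

Put $y_j=e_{j1}$ and $y'_j=e_{j2}$ in $M_{q2}$, and $z_i=e_{1i}$ and
$z'_i=e_{2i}$ in $M_{2q}$. All indices run from $1$ to~$q$. Let
$$ t=\lu q,q,2\pu=\sum_{i,j}e_{ij}\ot(y_j\ot z_i+y'_j\ot z'_i),
\qquad h=\sum_i E\ot y'_i\ot z'_i\,. $$

\begin{lemma} \label{l:ident}
The tensor $g=t+h$ is a sum of at most $(3q^2+7q)/2$ terms of type
$(1,\ast,\ast)$.
\end{lemma}
{\em Proof.} The matrices
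$$ R_i=\sum_je_{ij}\,,\qquad C_i=\sum_je_{ji}\,,\qquad
D_{ij}=e_{ii}+e_{jj}-e_{ij}-e_{ji}\quad(i\ne j) $$
have rank one. Put $\bar y=\sum_jy'_j$ and $\bar z=\sum_jz'_j$. We claim that
\begin{align*}
g={}&\sum_{i,j}e_{ij}\ot(y_j+y'_i)\ot(z_i-z'_j)
+\sum_{i<j}D_{ij}\ot(y'_i-y'_j)\ot(z'_i-z'_j) \\
&+\sum_i R_i\ot y'_i\ot(z'_i-z_i)+\sum_i C_i\ot(y_i+y'_i)\ot z'_i \\
&+\sum_i e_{ii}\ot(\bar y-qy'_i)\ot z'_i+\sum_i e_{ii}\ot y'_i\ot\bar z.
\end{align*}
There are $q^2+q(q-1)/2+4q$ terms here, which is the required number.

To check the claim, we compute on the right the matrix coefficient of each
basis tensor of $M_{q2}\ot M_{2q}$.
\begin{itemize}
\item The coefficient of $y_j\ot z_i$ is $e_{ij}$.
\item The tensors $y_j\ot z'_i$ and $y'_j\ot z_i$ occur only for $i=j$, with
coefficients $-C_i+C_i=0$ and $R_i-R_i=0$, respectively.
\item For $i\ne j$ the coefficient of $y'_j\ot z'_i$ is
$-e_{ji}-D_{ij}+e_{ii}+e_{jj}=e_{ij}$.
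\item As $\sum_{j\ne i}D_{ij}=qe_{ii}+E-R_i-C_i$, the coefficient of
$y'_i\ot z'_i$ is
$$ -e_{ii}+(qe_{ii}+E-R_i-C_i)+R_i+C_i+(1-q)e_{ii}+e_{ii}=e_{ii}+E. $$
\end{itemize}
These are the coefficients of $t+h$.
\eoproof

{\bf Remark.} The leading term $3q^2/2$ is that of the algorithms of
Hopcroft and Kerr \cite{HK}. The first sum is an aggregation of two products
in the manner of Pan \cite{Pan}, and the second follows the classical way of
multiplying a symmetric matrix by a vector (see \cite{Fid}). The additional
step is to replace the matrix $e_{ij}+e_{ji}$ of rank two by the matrix
$-D_{ij}$ of rank one. Apart from $O(q)$ terms of type $(1,\ast,\ast)$, the
errors caused by all these replacements add up to~$h$.

\subsection{Proof of Theorem~\ref{th:mixed}}
\label{subs:proof_mixed}

We expand a Kronecker power of $t=g-h$ and split the result according to the
number of factors~$h$. A splitting of this kind is used in the proofs that
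Hadamard matrices and other Kronecker powers are not rigid \cite{AW,Alm}.

Take $q=1000$ and let $k\geq1$. For a subset $S\sse\{1,\ldots,k\}$ and a
tensor $f$, let $P_S(f)$ be the Kronecker product of $k$ factors, with $h$ in
the positions belonging to $S$ and $f$ in the others. Then
$$ \lu q^k,q^k,2^k\pu=(g-h)^{\kr k}=T_1+T_2\,, $$
where
$$ T_1=\sum_{|S|\leq k/25}(-1)^{|S|}P_S(g),\qquad
T_2=\sum_{|S|>k/25}(-1)^{|S|}P_S(g). $$

We decompose $T_1$ into terms of type $(1,\ast,\ast)$. By
Lemma~\ref{l:ident}, $g$ is a sum of at most $L=(3q^2+7q)/2=1503500$ such
terms. Writing $E=\sum_je_{jj}$, we see that $h$ is a sum of $q^2$ such
terms. Kronecker products preserve this kind of type, so the number of terms
needed for $T_1$ is at most
$$ \sum_{i\leq k/25}\binom ki q^{2i}L^{k-i}
\leq16^{k/25}\Bigl(L+\frac{q^2}{16}\Bigr)^k
=\bigl(0.783\cdot16^{1/25}\bigr)^k(2q^2)^k. $$

We decompose $T_2$ into terms of type $(\ast,1,1)$. Substituting $g=t+h$
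gives $P_S(g)=\sum_{S'\supseteq S}P_{S'}(t)$. After collecting equal
summands, $T_2$ is therefore an integer linear combination of the tensors
$P_{S'}(t)$ with $|S'|>k/25$. The tensor $t$ is a sum of $2q^2$ terms of type
$(1,1,1)$, and $h$ is a sum of $q$ terms of type $(q,1,1)$. So the number of
terms needed for $T_2$ is at most
$$ \sum_{i>k/25}\binom ki q^i(2q^2)^{k-i}
\leq80^{-k/25}(2q^2+80q)^k
=\bigl(1.04\cdot80^{-1/25}\bigr)^k(2q^2)^k. $$

Since $16^{1/25}<1.1173$ and $80^{1/25}>1.19$, both $0.783\cdot16^{1/25}$
and $1.04\cdot80^{-1/25}$ are less than $7/8$. Hence $\lu q^k,q^k,2^k\pu$ has
an algorithm of length at most $2(7/8)^k(2q^2)^k$ with terms of the two
allowed kinds.

Multiply it by the usual algorithm for $\lu1,1,500^k\pu$, which does not
change types. For $n=1000^k$ we obtain an algorithm for $\lu n,n,n\pu$ of
length at most
$$ 2(7/8)^kn^3=2n^{3-\theta},\qquad
\theta=\frac{\log(8/7)}{\log1000}>0.019. $$
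For arbitrary $n$, pass to the next power of $1000$ and delete the
superfluous rows and columns. This changes the estimate by a constant factor,
and a matrix of rank one either keeps its rank or becomes zero. The length is
thus $O(n^{2.981})$.
\eoproof

\end{document}
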